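# Decoupling Recurrent Neural Networks: A Contraction Dichotomy and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallelizable recurrent networks replace a dense recurrent matrix by small diagonal blocks and rely on depth to restore the lost interactions. For linear activations, a change of basis shows that blocks of size two almost always suffice. This paper determines what happens for Tanh and ReLU. For almost every $d\times d$ recurrent matrix, with inputs that can drive all neurons, a joint spectral radius decides between two cases. If it is below one, small blocks approximate the network uniformly in time. If it is above one, no network built from blocks of size less than $d$ does so, whatever its depth, width and continuous cell functions. In that case, the least total hidden dimension attaining a small constant error on sequences of length $T$ has exact order $\sqrt T$. The same law holds on open sets of Tanh networks with one scalar input. The hierarchy in block size is therefore strict at every level.

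*Keywords*: block diagonal recurrence, joint spectral radius, parallel computing, recurrent neural network, uniform approximation

## 1 Introduction

A recurrent neural network (RNN) with a dense recurrent matrix is hard to parallelize and hard to interpret, because every neuron feeds back into every other. A common remedy is to confine feedback to small groups of neurons and to mix the groups only between layers. Examples include independently recurrent networks (Li et al., 2018), the recurrent heads of xLSTM (Beck et al., 2024), and the ParaRNN of Cai et al. (2026). All these designs raise the same question: which dense RNNs can be replaced in this way?

Cai et al. (2026) give a reason for optimism. Matrices similar to a direct sum of $2\times2$ blocks are dense, so almost every linear RNN decouples. To reach nonlinear activations, they move the change of basis through the activation function, a step that they acknowledge to be heuristic. Their approximation theorem fixes the sequence length $T$ and uses a width exponential in $T$. The regime of growing $T$ is left open. This is the regime in which feedback matters, since any recurrence of fixed length can be unrolled.

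Known limitations of decoupled networks depend on the form of the cells. For finite-state cells there is the decomposition theory of Krohn and Rhodes (1965). For cascades of single neurons with monotone activations, Giles et al. (1995) and Knorozova and Ronca (2024) identify regular languages that cannot be recognized. For layers that are linear in their own state, there are separations from richer recurrences (Lizaire et al., 2026; Merrill et al., 2026) and descriptions of the finite groups that can be tracked (Shakerinava et al., 2026). The closest result on block size is due to Rochau (2027), who characterizes the finite groups decided by continuous stacks of linear recurrent layers with prescribed blocks. These results leave open whether small nonlinear blocks, with real-valued states and unlimited depth, can replace a large one. They also concern selected tasks rather than a typical RNN.

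We answer both points. For a generic Tanh or ReLU network whose neurons can all be driven, decoupling is possible exactly when the network forgets its state exponentially fast under all inputs. Otherwise the block size cannot be lowered even from $d$ to $d-1$. The obstruction uses only the continuity of the approximating cells. It needs no bound on their weights or precision, and no complexity-theoretic conjecture.

The positive half of this statement is the classical fading memory argument (Boyd and Chua, 1985; Jaeger, 2001). The new half is the lower bound, and its proof draws on three earlier ideas. Topological lower bounds for continuous encoders go back at least to DeVore et al. (1989). Removing one block at a time resembles round elimination for pointer chasing (Nisan and Wigderson, 1993). Steering many states with one input is the subject of ensemble control (Agrachev and Sarychev, 2020). Most of our work goes into a quantitative version of the last idea for a given RNN, whose weights we cannot choose.

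In summary, this paper has three main results: (i) a criterion that decides, for almost every recurrent matrix, whether a fully driven RNN can be decoupled; (ii) matching bounds of order $\sqrt T$ on the hidden dimension when it cannot; (iii) a strict hierarchy in block size, valid already for scalar inputs. Section 2 sets up the problem, Section 3 states the results, and Section 4 explains the mechanism. Section 5 treats other architectures, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Motivation

### 2.1 Recurrent Neural Networks and Cascades

The target is a vanilla RNN with $d\ge2$ neurons and a scalar output,
$$
h_t=\sigma(Wh_{t-1}+Ux_t+b),\qquad h_0=0,\qquad y_t=c^\top h_t,\qquad c\neq0. \tag{1}
$$
The inputs $x_t$ lie in a convex set $\mathcal X\subset\mathbb R^{d_{\rm in}}$ with nonempty interior $\mathcal X^\circ$. We call $Ux_t+b$ the *drive*. Write $F(h,w)$ for the state reached from $h$ under a finite input sequence $w$.

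Let $H=[-1,1]^d$ for Tanh and $H=[0,1]^d$ for ReLU. A sequence is *admissible from $h$* if its inputs lie in $\mathcal X$ and it keeps the state in $H$. We omit "from $h$" when $h=0$. For Tanh the condition on the state is automatic. For ReLU it ensures that our lower bounds do not come from exploding outputs.

**Definition 1 (Cascade).** A cascade consists of $m\ge1$ blocks with fixed initial states and updates
$$
z_t^{(i)}=G_t^{(i)}\big(z_{t-1}^{(1)},\dots,z_{t-1}^{(i)},x_t\big)\in\mathbb R^{s_i},\qquad 1\le i\le m,
$$
where the maps $G_t^{(i)}$ are continuous. Its output $\hat y_t$ is an arbitrary function of $t$, $x_t$ and the current states. Its *block size* is $\max_i s_i$, and its *hidden dimension* is $N=\sum_i s_i$.

Dependence on the current states of earlier blocks is included by substitution. Thus a ParaRNN of width $D$, depth $L$ and block size $d_s$ is a cascade with $N=DL$ and $m=DL/d_s$. Some regularity of the updates is necessary, since a discontinuous cell can encode any vector in one real number.

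Let $N_s(T,\varepsilon)$ be the least hidden dimension of a cascade of block size at most $s$ such that $|\hat y_T-y_T|\le\varepsilon$ on every admissible sequence of length $T$. Only the last output is tested, and the cascade may depend on $T$. Clearly $N_d(T,0)\le d$.

### 2.2 From Eigenvalues to a Joint Spectral Radius

In a linear RNN, each step multiplies the difference of two states by $W$. In (1), it multiplies the difference by $DW$, where $D$ is a diagonal matrix of activation slopes in $[0,1]$. The inputs influence these slopes. The relevant growth rate is therefore the joint spectral radius (Rota and Strang, 1960)
$$
\hat\rho(W)=\lim_{k\to\infty}\ \max_{D_1,\dots,D_k}\|D_kW\cdots D_1W\|^{1/k},
$$
with the maximum over diagonal matrices whose entries lie in $[0,1]$. By convexity, entries in $\{0,1\}$ give the same maximum. The value $\hat\rho(W)$ lies between the spectral radius and the spectral norm of $W$.

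## 3 The Decoupling Dichotomy

### 3.1 Main Result

**Assumption 1.** The matrix $W$ is invertible and has no zero entry. If $\sigma$ is ReLU, we also require that:

- its eigenvalues are simple, and no ratio of two distinct eigenvalues is a root of unity;
- its eigenvalues of largest modulus are one real number or one conjugate pair;
- no left or right eigenvector has a zero entry.

**Theorem 1 (Dichotomy).** *Let $\sigma$ be Tanh or ReLU.*

*(i) Suppose $\hat\rho(W)<1$. For every $\varepsilon\in(0,1/2)$, a single cascade with block size one and $N=O(\log(1/\varepsilon))$ has error at most $\varepsilon$ on all admissible sequences of all lengths. For ReLU, so does a ParaRNN with block size two, width $2(d+d_{\rm in})$ and depth $O(\log(1/\varepsilon))$.*

*(ii) Suppose $\hat\rho(W)>1$ and Assumption 1 holds. There is $R=R(W)$ with the following property. If $[-R,R]^d\subset U\mathcal X^\circ+b$, then there are $\varepsilon_0,c_0>0$, depending only on the target and $\mathcal X$, such that*
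$$
c_0\sqrt T\ \le\ N_s(T,\varepsilon)\ \le\ (d+d_{\rm in})\lceil\sqrt T\rceil
\qquad\text{for all }1\le s<d,\ \ 0\le\varepsilon\le\varepsilon_0,\ \ T\ge1. \tag{2}
$$

In case (ii), a constant error costs as much, in order, as exact simulation. Likewise, blocks of size $d-1$ are no better in order than blocks of size one. At block size $d$ the cost drops to at most $d$.

Call the target *decouplable* if, for every $\varepsilon>0$, some cascade of block size less than $d$ has error at most $\varepsilon$ on all admissible sequences of all lengths.

**Corollary 1.** *Let $\mathcal X=\mathbb R^{d_{\rm in}}$ and let $U$ have rank $d$. For Lebesgue-almost every $W$, the RNN (1) is decouplable if and only if $\hat\rho(W)<1$.*

This is the nonlinear counterpart of the denseness theorem of Cai et al. (2026, Theorem 1). The cascade in case (i) only looks at a finite window of inputs. So a generic, fully driven RNN can be decoupled only when it can be approximated with no feedback at all.

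### 3.2 Low-Dimensional Inputs

For Tanh, the inputs need not drive each neuron separately. It suffices that they can hold the network on an unstable periodic orbit and bring it back there.

**Assumption 2.** The range of $U$ contains a vector $\beta$ such that $|\beta_1|,\dots,|\beta_d|$ are distinct and nonzero, and $W^{-1}\beta$ has no zero entry.

**Assumption 3.** There are a state $h^*$ and a sequence $w^*$ with inputs in $\mathcal X^\circ$ such that $F(h^*,w^*)=h^*$ and:

- $\partial_hF(h^*,w^*)$ has no eigenvalue on the unit circle and at least one outside it;
- $\partial_wF(h^*,w^*)$ has rank $d$;
- from every state in $H$, some admissible sequence leads to $h^*$.

**Theorem 2.** *If $\sigma$ is Tanh and Assumptions 1–3 hold, then (2) holds for some $\varepsilon_0,c_0>0$.*

**Corollary 2 (Strict hierarchy).** *Let $\sigma$ be Tanh, $\mathcal X=[-1,1]$ and $b=0$. Let $O$ be a $d\times d$ orthogonal matrix, and let $\beta_0,O\beta_0,\dots,O^{d-1}\beta_0$ span $\mathbb R^d$. Every neighborhood of $(O,\beta_0)$ contains a nonempty open set of pairs $(W,U)$ for which (2) holds. In particular, for every $s\ge1$, some scalar-input RNN with $s+1$ neurons cannot be approximated uniformly in time by cascades of block size $s$.*

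For even $d\ge4$, one may take $O$ to be a direct sum of planar rotations with distinct angles in $(0,\pi)$. Thus an arbitrarily small perturbation of a ParaRNN with block size two can require the full block size $d$.

### 3.3 Interpretation

Cai et al. (2026) describe an RNN by its recurrence features, which are the real Jordan blocks of $W$. These features do not determine whether the RNN decouples.

**Corollary 3.** *Let $\sigma$ be Tanh, $U=I$ and $\mathcal X=\mathbb R^d$. Every matrix with simple nonzero eigenvalues in the open unit disc is similar to two matrices without zero entries, one giving a decouplable RNN and the other satisfying (2).*

## 4 Theoretical Justifications

Suppose that $M$ input histories leave the first $i-1$ blocks of a cascade in the same state, and continue all of them with the same further inputs. The first $i-1$ blocks then retain fewer than $N$ numbers in total. Block $i$ retains at most $d-1$ numbers per history. If the $M$ target states can be moved in $(d-1)M+N$ independent directions, some motion of the target is invisible to the first $i$ blocks. Instability then enlarges this motion, and the argument can be repeated with the next block.

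The following definition records what is needed. A *continuum* is a nonempty compact connected set.

**Definition 2 (Branching).** The RNN is *branching* if there are constants $C\ge1$ and $\varepsilon_0>0$, and a family of continua in $H$, called *good sets*, with three properties.

**(B1)** The final states of some set of admissible sequences, of a common length at most $C$, form a good set.

**(B2)** For every good set $\Gamma$ and every $n\ge1$, there are points $\gamma_1,\dots,\gamma_M\in\Gamma$ and a continuous family of sequences
$$
w(q),\qquad q\in[0,1]^p,\qquad p=(d-1)M+n,
$$
of a common length at most $Cn$ and admissible from every $\gamma_j$, such that the following holds. For every continuum $Q\subset[0,1]^p$ meeting two opposite faces, there are an index $j$ and a sequence $u$ of length at most $Cn$ for which the sequences $w(q)u$, $q\in Q$, are admissible from $\gamma_j$ and $\{F(\gamma_j,w(q)u):q\in Q\}$ is good.

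**(B3)** For every good set $\Gamma$ and every integer $k\ge C$, there are $\gamma,\gamma'\in\Gamma$ and a sequence $u$ of length $k$, admissible from both, with $|c^\top F(\gamma,u)-c^\top F(\gamma',u)|>2\varepsilon_0$.

**Proposition 1.** *Let the RNN be branching. If a cascade with $m$ blocks, block size less than $d$ and hidden dimension $N$ has error at most $\varepsilon_0$ on all admissible sequences of length $T$, then $T<4CmN$.*

**Proposition 2.** *A Tanh RNN satisfying Assumptions 1–3 is branching.*

**Proposition 3.** *A ReLU RNN is branching if Assumption 1 holds, $\hat\rho(W)>1$, and $[-R,R]^d\subset U\mathcal X+b$ for $R=\|W\|_\infty+1$.*

For a ParaRNN of width $D$, depth $L$ and block size $d_s<d$, Proposition 1 gives $DL>\sqrt{d_sT/(4C)}$. The main difficulty in Propositions 2 and 3 is the linear time bound in (B2). A rank computation is not enough: every one of the $p$ directions must move some state by at least $e^{-O(n)}$, so that $O(n)$ further steps can enlarge the motion to constant size.

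## 5 Extension to Other Recurrent Networks

The lower bounds apply to every architecture that fits Definition 1. A gated recurrent unit whose recurrent matrices share a block structure of size $d_s$ has block size $d_s$. The corresponding LSTM has block size $2d_s$, counting its cell state. Diagonal state-space models have block size one in the real case and two in the complex case, even with input-dependent transitions.

Residual connections, continuous normalizations and position-wise feedforward networks between layers can be absorbed into the maps $G_t^{(i)}$. They do not count toward $N$, however large they are. If an aggregation step mixes several blocks before their states are fed back, those blocks count as one. Mixing inside the feedback loop can therefore remove the obstruction, while mixing between layers cannot.

## 6 Conclusion and Discussion

For generic, fully driven Tanh and ReLU networks, decoupling is equivalent to $\hat\rho(W)<1$. Beyond this threshold, every reduction in block size forces a hidden dimension of order $\sqrt T$.

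Three questions remain. First, the error here is the worst case over real-valued inputs. Lower bounds for the expected risk, or for finite input alphabets, would need restrictions on the cells beyond continuity. Second, the upper bound in (2) uses general feedforward maps between blocks. For ReLU ParaRNNs in which every neuron is counted, our bounds are $\Omega(\sqrt T)$ and $O(T)$. Third, for low-dimensional inputs, Theorem 2 gives a sufficient condition for (2) rather than a full classification.

---

# Supplementary Material

Section A proves Proposition 1 and derives the results of Section 3 from Propositions 1–3. Sections B and C prove Propositions 2 and 3. We write $e_i$ for the coordinate vectors and $E_i=e_ie_i^\top$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on the target and $\mathcal X$. Outside Section A.1, they may change from line to line.

## A Proof of the Main Results

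### A.1 Proof of Proposition 1

The following consequence of Lebesgue's covering theorem is known (Dybowski and Górka, 2024, Theorem B).

**Lemma A.1.** *Every continuous map $[0,1]^p\to\mathbb R^{p-1}$ is constant on some continuum that meets two opposite faces.*

*Proof.* Cover the image by finitely many open sets of diameter less than $\eta$, with no point in more than $p$ of them. The components of their preimages form an open cover of the cube with multiplicity at most $p$. By Lebesgue's theorem, some member of such a cover meets two opposite faces. Take its closure, and pass to a Hausdorff limit along a subsequence as $\eta\to0$. ∎

*Proof of Proposition 1.* For $0\le i\le m$, we construct a set of admissible sequences of a common length at most $C+2CNi$. All its members will give the same final state to blocks $1,\dots,i$, and their final target states will form a good set. For $i=0$, use (B1).

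Given the set for $i-1$, apply (B2) with $n=N$. Choose members $v_1,\dots,v_M$ that lead to $\gamma_1,\dots,\gamma_M$. After $v_jw(q)$, the state of the first $i-1$ blocks does not depend on $j$. Map $q$ to this common state, together with the $M$ states of block $i$. This map is continuous, and its number of coordinates is at most
$$
(N-1)+(d-1)M=p-1 .
$$
By Lemma A.1, it is constant on a continuum $Q$ meeting two opposite faces. Take $j$ and $u$ from (B2). The first $i$ blocks evolve independently of the later ones, so they have the same final state on all sequences $v_jw(q)u$ with $q\in Q$. These sequences form the set for $i$.

Suppose $T\ge2C+2CmN$. By (B3), two members of the set for $i=m$ have a common continuation to length exactly $T$ on which the target outputs differ by more than $2\varepsilon_0$. The cascade outputs agree, which is a contradiction. Hence $T<2C+2CmN\le4CmN$. ∎

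### A.2 Proof of Theorems 1 and 2

**Lemma A.2.** *If $W$ has no zero entry and $\hat\rho(W)>1$, there is a product $\Pi=D_kW\cdots D_1W$, with diagonal $\{0,1\}$-matrices $D_t$, such that $\Pi e_1=ae_1$ and $|a|\ge2$.*

*Proof.* Products $\Pi'$ of this form have arbitrarily large entries $\Pi'_{ij}$. The matrix $E_1WE_i\Pi'E_jW$ is again such a product, and it multiplies $e_1$ by $W_{1i}\Pi'_{ij}W_{j1}$. ∎

*Proof of the upper bound in (2).* Let $k=\lceil\sqrt T\rceil$. A shift register of $kd_{\rm in}$ scalar blocks stores the last $k$ inputs. It is followed by $\lceil T/k\rceil\le k$ groups of $d$ scalar blocks. At time $t=\min(jk,T)$, group $j$ is overwritten with $h_t$. This is a continuous function of the recent inputs and of $h_{(j-1)k}$, which is stored in group $j-1$, or is zero if $j=1$. At all other times the group keeps its value. The last group gives $y_T$ exactly. One further scalar block, counting time, would make the updates independent of $t$. ∎

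*Proof of Theorem 2.* Combine the upper bound with Propositions 1 and 2, using $m\le N$. ∎

*Proof of Theorem 1(i).* Set $h_t^{[0]}=0$, $h_0^{[l]}=0$ and
$$
h_t^{[l]}=\sigma\big(Wh_{t-1}^{[l-1]}+Ux_t+b\big),\qquad 1\le l\le k .
$$
This is a cascade of $dk$ scalar blocks, and $h_t^{[k]}$ is the state obtained by restarting (1) from zero at time $\max(t-k,0)$. Fix $\lambda\in(\hat\rho(W),1)$. Differences of states are multiplied by matrices $DW$, and $H$ is bounded. Hence $\|h_t-h_t^{[k]}\|\le C\lambda^k$ on admissible sequences. Take $k=O(\log(1/\varepsilon))$.

For ReLU, let layer $l$ contain $d$ blocks of size two. In each, the first neuron holds a coordinate of $h_t^{[l]}$, and the second copies the previous value of the first. Another $d_{\rm in}$ blocks carry the positive and negative parts of $x_t$. Layer $l$ can then read $h_{t-1}^{[l-1]}$ and $x_t$ linearly from the layer below, so this is a ParaRNN. Taking $k=T$ gives the exact $O(T)$ construction mentioned in Section 6, for any $W$. ∎

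*Proof of Theorem 1(ii).* For ReLU, combine the upper bound with Propositions 1 and 3.

For Tanh, we verify the assumptions of Theorem 2. The matrix $U$ is onto, so a generic $\beta$ satisfies Assumption 2. In Lemma A.2, replace the diagonal zeros by small positive numbers, and then multiply $D_1$ by a suitable factor slightly below one. The resulting product has an eigenvalue outside the unit circle and none on it.

Choose $\bar h_t\in(-1,1)^d$ with $1-\bar h_{t,i}^2=(D_t)_{ii}$ for $1\le t\le k$, and put $h^*=\bar h_0=\bar h_k$. The drives $\operatorname{artanh}(\bar h_t)-W\bar h_{t-1}$ produce this periodic orbit, and the derivative along it is the modified product. Variations of the last input already have rank $d$. From any $h\in H$, the drive $\operatorname{artanh}(h^*)-Wh$ leads to $h^*$. Thus Assumption 3 holds once $R$ bounds all these drives. ∎

### A.3 Proof of the Corollaries

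*Proof of Corollary 1.* Since $\hat\rho$ is measurable and positively homogeneous, the set $\{\hat\rho=1\}$ is null. Assumption 1 fails only within a countable union of proper algebraic sets. For the condition on moduli, note that two nonconjugate eigenvalues of equal modulus give a relation $\lambda_i\lambda_j=\lambda_k\lambda_l$ with $\{i,j\}\cap\{k,l\}=\emptyset$. For the condition on eigenvectors, note that a zero entry makes some $e_i$ noncyclic for $W$ or $W^\top$. Now apply Theorem 1. ∎

*Proof of Corollary 2.* Take $h^*=0$, and let $w^*$ consist of $d$ zeros. Then $\partial_hF=W^d$, and $\partial_wF=(W^{d-1}U,\dots,U)$ is invertible near $(O,\beta_0)$. The implicit function theorem gives $r_0>0$ such that, for all nearby $(W,U)$, every state with $\|h\|_2<r_0$ can be steered to zero with inputs in $\mathcal X$.

We have $\|\tanh(Oh)\|_2<\|h\|_2$ for $h\ne0$. By compactness, when $W=O$, a fixed number of zero inputs takes all of $H$ into the ball of radius $r_0/2$. For nearby $W$, the same inputs take $H$ into the open ball of radius $r_0$. So Assumption 3 holds near $((1+\eta)O,\beta_0)$ for small $\eta>0$. Assumptions 1 and 2 hold on a dense open set, and Theorem 2 applies. Finally, a suitable $\beta_0$ exists for every orthogonal matrix with simple eigenvalues. ∎

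*Proof of Corollary 3.* Let $W_0$ be the given matrix. Its real Jordan form is normal and has spectral norm below one. On the other hand, choose $v$ with $v$ and $W_0v$ independent. In a basis beginning with $v$ and $W_0v-2v$, the $(1,1)$ entry is $2$ and the $(2,1)$ entry is $1$. Permuting this basis shows that no entry vanishes identically on the similarity class. Both representatives can therefore be perturbed within the class to have no zero entry. Since $|W_{11}|\le\hat\rho(W)\le\|W\|_2$, they fall under the two cases of Theorem 1. ∎

## B Proof of Proposition 2

All sequences with inputs in $\mathcal X$ are admissible. When the inputs range over a bounded set, a step of the RNN is bi-Lipschitz on $H$ and has bounded first and second derivatives, with uniform constants.

### B.1 Moving Several States Independently

The next proof combines the rank-increase method of discrete-time control (Jakubczyk and Sontag, 1990) with the complex poles of Tanh, a tool used for identifiability by Fefferman (1994).

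**Lemma B.1.** *Let $y_1,\dots,y_K\in\mathbb R^d$ be distinct states and let $k\ge3Kd$. The derivative of $w\mapsto(F(y_j,w))_{j\le K}$ has rank $Kd$ on a dense open subset of $(\mathbb R^{d_{\rm in}})^k$.*

*Proof.* Each step is injective in the state and has an invertible state derivative. Appending inputs therefore keeps the states distinct and cannot lower the rank. By analyticity, it suffices to show that any sequence of rank less than $Kd$, including the empty one, has an extension by three inputs with larger rank.

Suppose not, and let $y_j$ now denote the states at the end of the sequence. Choose $e$ with $Ue=\beta$. Append $\alpha e$, then $\alpha'e$, then any third input. The first two new pre-activations are
$$
a_j=Wy_j+b+\alpha\beta,\qquad a'_j=W\tanh(a_j)+b+\alpha'\beta .
$$
Put $\Sigma(a)=\operatorname{Diag}(\cosh^2a_1,\dots,\cosh^2a_d)$. To first order, varying the third input along $e$ has the same effect as varying each $a_j$ by $\Sigma(a_j)W^{-1}\Sigma(a'_j)W^{-1}\beta$. The variations of $(a_j)_j$ caused by the old inputs form a proper subspace that does not depend on $\alpha,\alpha'$. Since the rank does not increase, there are vectors $\nu_j$, not all zero, with
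$$
\sum_j\nu_j^\top \Sigma(a_j)W^{-1}\Sigma(a'_j)W^{-1}\beta=0\qquad\text{for all }\alpha,\alpha'\in\mathbb R .
$$
The exponents $0,\pm2\beta_1,\dots,\pm2\beta_d$ are distinct. Taking the coefficient of $e^{2\beta_i\alpha'}$ and using $(W^{-1}\beta)_i\ne0$ gives, for each $i$,
$$
\sum_jP_{ij}(\alpha)e^{\varphi_{ij}(\alpha)}=0, \tag{B.1}
$$
where
$$
P_{ij}=\sum_l\nu_{jl}(W^{-1})_{li}\cosh^2a_{jl},\qquad \varphi_{ij}=2\sum_lW_{il}\tanh a_{jl}.
$$
Identity (B.1) extends to complex $\alpha$ outside a discrete set.

For $j\ne j'$, the function $\varphi_{ij}-\varphi_{ij'}$ has a pole. Indeed, among the coordinates where $Wy_j$ and $Wy_{j'}$ differ, take $l$ with the largest $|\beta_l|$. Then $\tanh a_{jl}$ has a pole with imaginary part $\pi/(2|\beta_l|)$. The poles of $\tanh a_{j'l}$ have a different real part, and those from the other differing coordinates lie farther from the real axis. Since $W_{il}\ne0$, the pole survives. Thus $e^{\varphi_{ij}-\varphi_{ij'}}$ is not meromorphic on $\mathbb C$.

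It follows that the functions $e^{\varphi_{ij}}$, $j\le K$, are linearly independent over the meromorphic functions. To see this, take a shortest nontrivial relation, divide it by one of its terms, and differentiate. The new relation is shorter, so each of its terms vanishes. The ratio of any two original terms is then constant, which makes some $e^{\varphi_{ij}-\varphi_{ij'}}$ meromorphic.

Hence every $P_{ij}$ vanishes. For fixed $j$, the functions $\cosh^2a_{jl}$ of $\alpha$ are linearly independent, so $\nu_{jl}(W^{-1})_{li}=0$ for all $i,l$. No row of $W^{-1}$ is zero. Therefore every $\nu_j$ is zero, a contradiction. ∎

### B.2 Dynamics near the Unstable Orbit

Call a sequence of the same length as $w^*$ a *round*, and put $f=F(\cdot,w^*)$. Split $\mathbb R^d=E^u\oplus E^s$ into the unstable and stable subspaces of $A=Df(h^*)$. Use a norm $|\Delta|=\max(|\Delta^u|,|\Delta^s|)$ in which $A$ strictly expands $E^u$ and strictly contracts $E^s$. Let $B(a)$ be the closed ball of radius $a$ about $h^*$. Call $\Delta$ *unstable* if $|\Delta^u|\ge|\Delta^s|$.

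By continuity of $\partial_hF$, there are $\lambda\in(0,1)$, a radius $r>0$ with $B(2r)\subset H$, and a bounded open neighborhood $\mathcal U$ of $w^*$ with inputs in $\mathcal X^\circ$, such that the following holds. If two points of $B(2r)$ have difference $\Delta$, and their images under a round in $\mathcal U$ have difference $\Delta'$, then:

**(H1)** if $\Delta$ is unstable, then so is $\Delta'$, and $|\Delta'|\ge|\Delta|/\lambda$;

**(H2)** if $\Delta'$ is not unstable, then $|\Delta'|\le\lambda|\Delta|$.

The implicit function theorem gives an analytic map $\omega$ from a neighborhood of $h^*$ to $\mathcal U$, with $F(y,\omega(y))=h^*$ and $\omega(h^*)=w^*$. A *loop* is a concatenation of rounds in $\mathcal U$ that takes $h^*$ to itself and leaves it in $B(r)$ after every round. If $w$ is close enough to a fixed repetition of $w^*$, then $w$ followed by $\omega(F(h^*,w))$ is a loop, denoted by $\hat w$.

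Define a continuum $\Gamma$ to be **good** if
$$
h^*\in\Gamma\subset B(r/2)\qquad\text{and}\qquad f(\Gamma)\not\subset B(r/2).
$$

**Lemma B.2.** *There is an integer $t_*$ with the following property. Take a good set $\Gamma$, a number $a\in(r/2,r]$, and a loop of $t\ge t_*$ rounds whose first $t_*$ rounds equal $w^*$. Then some $\gamma\in\Gamma$ satisfies*
$$
|\Delta_t|=a,\qquad |\Delta_\tau|\le r\max(\lambda^\tau,\lambda^{t-\tau})\quad(0\le\tau\le t),
$$
*where $\Delta_\tau$ is the difference between the trajectories of $\gamma$ and $h^*$ after $\tau$ rounds.*

*Proof.* For a point of $\Gamma$ that $f$ maps outside $B(r/2)$, the difference grows in the first round. It is then unstable by (H2), and by (H1) it exceeds $r$ within a bounded number $t_*$ of rounds. The continuous function $\gamma\mapsto\max_{\tau\le t}|\Delta_\tau|$ vanishes at $h^*$, so it takes the value $a$ at some $\gamma\in\Gamma$.

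For this $\gamma$, both trajectories lie in $B(2r)$ after every round. At the first time the maximum is attained, the norm has just increased, so the difference is unstable. By (H1), this time must be $t$. If $\Delta_\tau$ is unstable, (H1) gives $|\Delta_\tau|\le\lambda^{t-\tau}a$. Otherwise no earlier difference is unstable, and (H2) gives $|\Delta_\tau|\le\lambda^\tau|\Delta_0|$. ∎

**Lemma B.3.** *There is $\delta_0\in(0,1/2)$ such that every continuum in $H$ of diameter $\delta\in(0,\delta_0]$ is mapped onto a good set by an admissible sequence of length $O(\log(1/\delta))$.*

*Proof.* We use two standard facts. The local stable manifold of a hyperbolic fixed point of an analytic local diffeomorphism is an analytic graph over $E^s$ (see Cabré et al., 2003). A nonnegative analytic function with an isolated zero is bounded below near it by a positive multiple of a power of the distance to it (Łojasiewicz's inequality; see Bierstone and Milman, 1988).

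Write the stable manifold of $f$ as $\{h^*+v+\chi(v)\}$, with small $v\in E^s$ and $\chi(v)\in E^u$. Put
$$
\psi(y)=(y-h^*)^u-\chi\big((y-h^*)^s\big).
$$
The zero set of $\psi$ has empty interior. For $y$ near $h^*$, the $f$-orbit of $y-\psi(y)$ stays in $B(r/2)$. Let $\mathcal V$ be a small closed ball about the $6d$-fold repetition of $w^*$, and define
$$
\Psi(y)=\int_{\mathcal V}\|\psi(F(y,\hat w))\|_2^2\,dw .
$$
This function is analytic near $h^*$ and vanishes there.

Let $y\ne h^*$ be near $h^*$. By Lemma B.1, the map $w\mapsto(F(h^*,w),F(y,w))$ is a submersion somewhere inside $\mathcal V$. We can thus hold its first component fixed while the second covers an open set. Then $F(y,\hat w)$ also covers an open set, so $\Psi(y)>0$. Łojasiewicz's inequality now shows that every $y$ near $h^*$ has some $w\in\mathcal V$ with
$$
|\psi(F(y,\hat w))|\ge|y-h^*|^{C}/C. \tag{B.2}
$$

By Assumption 3, the map $\omega$ and compactness, every point of $H$ can be steered to $h^*$ in a bounded number of steps with bounded inputs. Do this for one point of the given continuum. Its image contains $h^*$ and a point $y$ with $|y-h^*|\ge\delta/C$. Apply the loop from (B.2).

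The new continuum contains $h^*$ and has diameter at most $C\delta$, so it lies in $B(r/2)$ if $\delta_0$ is small. It also contains a point $y'$ with $|\psi(y')|\ge\delta^C/C$. The difference between $y'$ and $y'-\psi(y')$ is unstable. By (H1), the $f$-orbit of $y'$ leaves $B(r/2)$ within $O(\log(1/\delta))$ rounds. Iterate $f$, and stop one round before the continuum first fails to lie in $B(r/2)$. ∎

### B.3 Variations That Barely Affect States near the Orbit

Let $L\ge1$ bound the norms of $\partial_hF(y,w)$ and its inverse for $y\in H$ and $w\in\mathcal U$. Fix an integer $k_*$ with
$$
4L^2\lambda^{k_*}\le1. \tag{B.3}
$$
Let $J$ be the number of Taylor coefficients of order less than $k_*$ of a map $\mathbb R^d\to\mathbb R^d$. Put $K=J+1$ and $p_0=(d-1)K+1$. Fix $r/2<r_1<\dots<r_K\le r$, and let $\mathcal T$ be the compact set of tuples $(y_1,\dots,y_K)$ with $|y_k-h^*|=r_k$. Parameter vectors carry the maximum norm $\|\cdot\|$.

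For a loop $g$ and a linear map $S$ from $\mathbb R^{p_0}$ to variations of its inputs, set
$$
Z(y)=[\partial_hF(y,g)]^{-1}\partial_wF(y,g)\,S .
$$
To first order, replacing $g$ by $g+S\xi$ has the same effect as moving the initial state $y$ by $Z(y)\xi$.

**Lemma B.4.** *There are $\kappa,C_0>0$ and finitely many pairs $(g,S)$, each loop having $3Kd+1$ rounds, such that every tuple in $\mathcal T$ has a pair satisfying, for all $\xi$ and all $y\in H$,*
$$
\max_k|Z(y_k)\xi|\ge\kappa\|\xi\|,\qquad |Z(y)\xi|\le C_0\min\{1,(|y-h^*|/r)^{k_*}\}\,\|\xi\| .
$$

*Proof.* Fix a tuple. Lemma B.1 gives a sequence $w$ of rank $Kd$ for this tuple, arbitrarily close to the $3Kd$-fold repetition of $w^*$. The loop $g=\hat w$ also has rank $Kd$. Consider the variations $\zeta$ for which $y\mapsto[\partial_hF(y,g)]^{-1}\partial_wF(y,g)\zeta$ has no Taylor terms of order less than $k_*$ at $h^*$. They form a subspace of codimension at most $J$. On this subspace, evaluation at the tuple has rank at least $Kd-J=p_0$.

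Choose $S$ with values in this subspace so that $\xi\mapsto(Z(y_k)\xi)_k$ is injective. The first inequality then holds on a neighborhood of the tuple, and the second follows from Taylor's theorem. A finite cover of $\mathcal T$ makes the constants uniform. ∎

### B.4 Verification of the Branching Property

**(B1).** Steer $0$ to $h^*$. Then apply the rounds in a short segment of $\mathcal U$ along which $F(h^*,\cdot)$ is not constant. Finish with Lemma B.3.

**(B2).** Fix an integer $\ell\ge\max(t_*,3Kd+1)$ with $4C_02^{-\ell}\le\kappa/2$. Given $\Gamma$ and $n$, we build a loop that starts with $n\ell$ rounds $w^*$ and continues with $n$ stages of $\ell$ rounds each. Stage $j$ begins after $t_j=(n+j-1)\ell$ rounds.

Suppose the loop has been built up to $t_j$. Lemma B.2 gives points $\gamma_{j,1},\dots,\gamma_{j,K}\in\Gamma$ whose states at time $t_j$ form a tuple in $\mathcal T$. Take the pair $(g_j,S_j)$ for this tuple, with associated map $Z_j$. Stage $j$ consists of $g_j$ padded with rounds $w^*$. Since $t_i\ge n\ell$, Lemma B.2 also shows that
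$$
\text{at time }t_i\text{ with }i<j,\text{ the state of }\gamma_{j,k}\text{ lies in }B\big(r\lambda^{\ell(j-i)}\big). \tag{B.4}
$$

Replace each $g_i$ by $g_i+S_i\xi_i$, and let $\Phi(\xi)$ list the final states of the $M=nK$ chosen points. The parameter $\xi=(\xi_1,\dots,\xi_n)$ has dimension $np_0=(d-1)M+n$, as required.

We bound $D\Phi(0)\xi$ from below. Put $\mu=(2L)^\ell$, and choose $j$ maximizing $\mu^j\|\xi_j\|$, so that $\|\xi_i\|\le\mu^{j-i}\|\xi_j\|$ for all $i$. Transport the first-order change in the final state of $\gamma_{j,k}$ back to time $t_j$. The result is a sum over the stages $i$. Term $i$ is $Z_i(y)\xi_i$, where $y$ is the state at time $t_i$, multiplied by a state derivative or its inverse of norm at most $L^{\ell|i-j|}$. There are three cases.

- For $i=j$, some choice of $k$ makes the term at least $\kappa\|\xi_j\|$.
- For $i>j$, the term is at most $C_0L^{\ell(i-j)}\mu^{j-i}\|\xi_j\|=C_02^{-\ell(i-j)}\|\xi_j\|$.
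- For $i<j$, (B.4) and (B.3) bound the term by $C_0(2L^2\lambda^{k_*})^{\ell(j-i)}\|\xi_j\|\le C_02^{-\ell(j-i)}\|\xi_j\|$.

The terms with $i\ne j$ total at most $4C_02^{-\ell}\|\xi_j\|\le\kappa\|\xi_j\|/2$. Transporting forward to the final time gives, in the maximum norm over the $M$ states,
$$
|D\Phi(0)\xi|\ge\tfrac{\kappa}{2}L^{-n\ell}\mu^{-n}\|\xi\|\ge e^{-C_1n}\|\xi\| .
$$

For $\|\xi\|$ below a fixed constant, all perturbed rounds lie in $\mathcal U$. There the chain rule bounds the first and second derivatives of $\Phi$ by $e^{O(n)}$. So, for a large constant $C_2$, on the cube of side $e^{-C_2n}$ centered at zero we have
$$
|\Phi(\xi)-\Phi(\xi')|\ge\tfrac12e^{-C_1n}\|\xi-\xi'\|,
$$
and each final state ranges over a set of diameter at most $\delta_0$. Identify this cube with $[0,1]^p$. If a continuum $Q$ meets two opposite faces, then some final state traces a continuum of diameter between $e^{-O(n)}$ and $\delta_0$ as $q$ ranges over $Q$. Lemma B.3 makes it good in $O(n)$ steps.

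**(B3).** Let $k_0$ be the length of $w^*$. Write any sufficiently large $k$ as $tk_0+k'$, with $t\ge t_*$ and $6d\le k'<6d+k_0$. Lemma B.2 gives $\gamma\in\Gamma$ with $|f^t(\gamma)-h^*|=r$. Take $\gamma'=h^*$. By Lemma B.1, for every $y$ on this sphere, some admissible sequence of length $k'$ gives different outputs from $y$ and $h^*$. The sphere is compact and $k'$ takes finitely many values, so the gap can be bounded below uniformly. ∎

## C Proof of Proposition 3

In this section $\|\cdot\|$ is the maximum norm or its operator norm. We specify inputs through their drives in $[-R,R]^d$. Since $\mathcal X$ is convex, multilinear interpolation between preimages of the vertices makes the input a continuous function of the drive.

Put $r=1/(2\|W\|)$, which is less than $1/2$ because $\|W\|\ge\hat\rho(W)>1$. Define a continuum in $H$ to be **good** if its diameter is at least $r$. Let $\Pi$ and $a$ be as in Lemma A.2.

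### C.1 Enlarging and Straightening a Continuum

**Lemma C.1.** *(a) A continuum in $H$ of diameter $\delta\in(0,r)$ is mapped onto a good set by a sequence of length $O(\log(1/\delta))$ that is admissible from all its points.*

*(b) Put $\alpha_0=r/(2\|W^{-1}\|)\le1/4$. For every good set there are an index $k$ and an input under which its image contains all states $(\frac12+\alpha)e_k$ with $|\alpha|\le\alpha_0$.*

*Proof.* (a) Let $h^\circ$ belong to a subset of $H$ of diameter less than $r$, and let $D$ be a diagonal $\{0,1\}$-matrix. Use the drive $\frac12-(Wh^\circ)_i$ in coordinates with $D_{ii}=1$, and $-\|W\|$ in the others. This step keeps the set in $H$ and multiplies differences by $DW$.

Take a difference $\Delta$ of norm $\delta$, and an index $i$ with $|(W\Delta)_i|\ge\delta/\|W^{-1}\|$. Apply $E_iW$, then $E_1W$, then the factors of $\Pi$ repeatedly. Stop when the diameter first reaches $r$.

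(b) For some $k$, the values $(Wh)_k$ on the good set fill an interval of length at least $2\alpha_0$. Shift its midpoint to $\frac12$, and use the drive $-\|W\|$ in the other coordinates. ∎

### C.2 Schedules of Cuts

We describe states relative to a reference trajectory whose pre-activations $\pi$ have entries in $(0,\frac12]$. Any such trajectory can be produced with drives in $[-R,R]^d$. A pre-activation $\pi+v$ has *offset* $v$. It gives the state $\pi+\max(v,-\pi)$, which lies in $H$ if $\|v\|\le\frac12$. The next offset is $W\max(v,-\pi)$.

Fix an index $i$, chosen below, and put $D=I-E_i$. We use two kinds of steps on offsets of norm at most $\frac12$.

- A *free step* has all entries of $\pi$ equal to $\frac12$. It maps $v$ to $Wv$.
- A *cut at level $\theta$* has $\pi_i=\theta$ instead. If $v_i<-\theta$, the cut is *active* and maps $v$ to $WDv-\theta We_i$. Otherwise it maps $v$ to $Wv$.

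A *schedule* is a finite string of free steps and exactly $d$ cuts. Its *linear evolution* multiplies by $W$ at free steps and by $WD$ at cuts. If all cuts are active, with vector of levels $\vartheta\in\mathbb R^d$, the schedule acts as $v\mapsto Av+G\vartheta$. Here $A$ is its linear evolution and $G$ is a $d\times d$ matrix.

**Lemma C.2.** *There are an index $i$, a compact set $V$ of unit vectors, a constant $B\ge2$ and finitely many schedules, each with $G$ invertible, such that:*

*(a) for every $k$, some vector $\pm W^\tau e_k$ with $\tau\ge1$ has its direction in $V$;*

*(b) every $v\in V$ has a schedule under whose linear evolution the $i$-th coordinate is at most $-1/B$ before each cut, and $Av$ has its direction in $V$ and its norm in $[1/B,B]$.*

*Proof.* Let $P$ be the real spectral projection for the eigenvalues of largest modulus. We choose a unit vector $u$ in its range with $u_i<0$.

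If $P$ has rank one, its trace is one, so some $i$ has $P_{ii}<1$. Choose the sign of the eigenvector $u$ so that $u_i<0$. Then $PDu=(1-P_{ii})u$. Whenever $Pz$ is a positive multiple of $u$, the direction of $W^\tau z$ tends to $u$ along even $\tau$.

If $P$ has rank two, take $i=1$, and choose $u$ with $u_1<0$ and not parallel to $Pe_1$. Then $PDu=u-u_1Pe_1\ne0$. On the range of $P$, the matrix $W$ is similar to a multiple of an irrational rotation. Whenever $Pz\ne0$, the directions of $W^\tau z$ therefore accumulate at $u$.

In both cases, $u$ has a closed neighborhood $V$ in the unit sphere with the following property. Every $v\in V$ has $v_i<0$, and the direction of $W^\tau Dv$ lies in the interior of $V$ for infinitely many $\tau$. Assumption 1 gives $Pe_k\ne0$ for all $k$, which proves (a).

Given $v\in V$, let the schedule consist of $d$ pieces, where piece $l$ is a cut followed by $\tau_l-1$ free steps. Choose the $\tau_l$ successively so that the direction returns to the interior of $V$ after each piece. There are infinitely many choices each time.

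Just after the $l$-th cut, and before multiplication by $W$, the effects of the first $l$ levels span a subspace $S_l$. Since $I-D$ has range $\mathbb Re_i$,
$$
S_1=\mathbb Re_i,\qquad S_{l+1}=DW^{\tau_l}S_l+\mathbb Re_i=W^{\tau_l}S_l+\mathbb Re_i .
$$
For $l<d$, take a nonzero linear functional $\phi$ vanishing on $S_l$. Then $\phi(W^{-\tau}e_i)=\sum_k\eta_k\lambda_k^{-\tau}$, where the $\lambda_k$ are the eigenvalues of $W$. Some $\eta_k$ is nonzero, because $e_i$ has a nonzero component along every eigenvector.

The Skolem–Mahler–Lech theorem (Lech, 1953) implies that such a sum has only finitely many zeros $\tau\in\mathbb N$ when no ratio of distinct $\lambda_k$ is a root of unity. We may thus also require $e_i\notin W^{\tau_l}S_l$. Then $S_d=\mathbb R^d$, so $G$ is invertible. The conditions on signs and directions are open in $v$, and a finite cover of $V$ gives (b). ∎

### C.3 Verification of the Branching Property

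**(B1).** The drives $\alpha e_1$, $0\le\alpha\le1$, take the state $0$ onto a good set.

**(B2).** Take $M=n$, so that $p=dn$. Apply Lemma C.1(b) with reference state $\frac12e_k$, followed by the free steps given by Lemma C.2(a). After a bounded number of steps, points of $\Gamma$ realize all offsets $\alpha v_1$ with $0\le\alpha\le1/C$, admissibly. Here $v_1$ is one of finitely many vectors with direction in $V$.

Choose $n$ schedules successively by Lemma C.2(b), and call them stages. Stage $j$ is the schedule for the direction of $v_j$. Its matrices are $A_j$ and $G_j$, and $v_{j+1}=A_jv_j$. Enlarge $B$ so that it bounds the norm of every product of factors $W$ and $WD$ no longer than the longest schedule. For a small $\theta>0$, put
$$
\Lambda=8dB^2,\qquad \theta_j=\theta\Lambda^{2j},\qquad \alpha_j=\Lambda\theta_j/\|v_j\|\qquad(1\le j\le n).
$$
For $q=(q_1,\dots,q_n)\in([0,1]^d)^n$, the $l$-th cut of stage $j$ has level $\theta_j(1+q_{jl})$. Let $\gamma_j\in\Gamma$ realize the offset $\alpha_jv_1$. All offsets, levels and numbers $\alpha_j$ are at most $\theta e^{O(n)}$. We can therefore take $\theta=e^{-Cn}$ and keep every sequence admissible.

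We claim that, for $\gamma_j$, all cuts in stages $1,\dots,j$ are active and no later cut is. Consider a cut in stage $k\le j$, and assume that all earlier cuts were active. Their levels contribute to the offset a vector of norm at most
$$
\sum_{k'\le k}2d\,\theta_{k'}B^{k-k'+1}\le4dB\theta_k .
$$
Moreover, $\alpha_j\|v_k\|\ge\Lambda\theta_k(\Lambda^2/B)^{j-k}\ge\Lambda\theta_k$. The $i$-th coordinate of the offset is thus at most
$$
-(\Lambda/B-4dB)\theta_k=-4dB\theta_k<-2\theta_k,
$$
so the cut is active.

At the end of stage $j$, the offset has norm at most $B\Lambda\theta_j+4dB\theta_j\le2B\Lambda\theta_j$. In stage $k>j$, as long as no further cut has been active, its norm is at most
$$
2B\Lambda\theta_jB^{k-j}\le(2B^2/\Lambda)\,\theta_k<\theta_k .
$$
So no further cut is active, which proves the claim.

Let $Y_j(q)$ be the offset of $\gamma_j$ at the end of stage $j$, and put $Y_0=0$. By the claim, $\gamma_{j-1}$ and $\gamma_j$ undergo the same affine map during the first $j-1$ stages. Hence
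$$
Y_j(q)-A_jY_{j-1}(q)=\theta_jG_jq_j+\text{a vector independent of }q. \tag{C.1}
$$
Append one free step. The final state of $\gamma_j$ is then a constant vector plus $W^\tau Y_j(q)$, for some $\tau=O(n)$ depending on $j$.

If $q$ and $q'$ lie on opposite faces, then $\|q_j-q'_j\|=1$ for some $j$. The matrices $G_j$ come from a finite set of invertible matrices. By (C.1), one of $Y_j$ and $Y_{j-1}$ therefore changes by at least $\theta/C$. Since $W$ is invertible, the corresponding final state changes by at least $e^{-O(n)}$. Thus every continuum $Q$ meeting opposite faces is mapped, for one of the chosen points, onto a continuum of diameter at least $e^{-O(n)}$. It is either good already, or Lemma C.1(a) makes it good in $O(n)$ steps.

**(B3).** Consider two states in $H$ whose difference satisfies $\|W\Delta\|\le1$, and any diagonal matrix $D'$ with entries in $[0,1]$. In each coordinate $l$, choose the drive so that the larger of the two pre-activations equals $D'_{ll}|(W\Delta)_l|$. The smaller one is then nonpositive. Both new states lie in $H$, and their difference is $D'W\Delta$.

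Use Lemma C.1(b) to obtain two states with difference $\alpha e_k$, for a small fixed $\alpha>0$. Apply $E_1W$, and then repeat $|a|^{-1}\Pi$ as often as the required length allows. Use a bounded number of further steps $E_1W$ to adjust the length, and finish with $E_jW$, where $c_j\ne0$. This realizes every length of at least three. The differences remain at most $C\alpha$, so the construction is admissible for small $\alpha$. The final outputs differ by at least $\alpha/C$. ∎
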